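# Approximating Graphic Polymatroids by Linear Programs of Almost-Linear Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the graphic polymatroid (the forest polytope) of every loopless graph with $n$ vertices and $m$ edges is approximated within a factor $1+\epsilon$ by a linear program with $2m+n^{1+o(1)}$ inequalities, provided $1/\epsilon=n^{o(1)}$. At least $m$ inequalities are necessary. The classical exact formulation has $O(nm)$ inequalities, which for complete graphs is known to be optimal up to logarithmic factors. It follows that covering augmentation becomes a single linear program of almost-linear size once the fractional arboricity may grow by the factor $1+\epsilon$. The construction extends to branching polytopes and to count polymatroids with fixed parameters.

**keywords:** Graphic Polymatroid, Fractional Arboricity, Extended Formulations, Network Flows, Hashing.

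## 1 Introduction

Let $G(V,E)$ be a loopless graph with $n\ge2$ vertices and $m$ edges. Parallel edges are allowed. Write $\mathcal E(U)$ for the set of edges inside $U\subseteq V$, and $r(\cdot)$ for the rank function of $G$. The *graphic polymatroid* is

$$GP(\lambda)=\{x\in\mathbf R_+^E \mid x(\mathcal E(U))\le\lambda(|U|-1)\ \text{ for all }\ \emptyset\ne U\subseteq V\}.$$

Thus $GP(1)$ is the convex hull of the forests. The *fractional arboricity* of a weight vector $w$ is the least $\sigma$ with $w\in GP(\sigma)$. *Covering augmentation* asks for a cheapest way of raising $w$ to a base of $GP(\sigma)$.

Gabow [8] solved this problem by parametric flow methods. Patkar and Narayanan [14] showed that, once $\sigma$ is known, $O(n)$ ordinary maximum flows suffice. The same count appears when $GP(1)$ is written as a linear program with auxiliary variables. The formulations of Wong [17] and Martin [13] have one flow system for each vertex, and $O(nm)$ inequalities in all. Smaller formulations are known for special classes, such as graphs with small separators (see [1]).

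For algorithms, the factor $n$ has recently been removed. With polynomially bounded integer weights, arboricity [7], and strength and the principal partition [4], can be found in randomized almost-linear time. For exact linear programs, the factor essentially cannot be removed. Pelleriti and Pokutta [15] proved that the spanning tree polytope of $K_n$, a face of $GP(1)$, needs $\Omega(n^3/\log^7n)$ inequalities.

In this paper we ask what happens if the fractional arboricity is allowed a small relative error. We seek one polytope $Q$, depending only on $G$ and $\epsilon$, with

$$GP(1)\subseteq Q\subseteq GP(1+\epsilon).$$

For $\epsilon=1$ it is enough to require a fractional orientation with out-degrees at most one. For small fixed $\epsilon$ we know of no earlier formulation for general graphs that is asymptotically smaller than the exact one. Pokutta [16] studies exact and approximate formulations that are invariant under relabelling of the vertices. Ours are not invariant.

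We show that, for $1/n\le\epsilon\le1$, such a $Q$ can be described with

$$2m+n\cdot2^{O\left(\sqrt{\log n\,\cdot\,\log(2\epsilon^{-1}\log n)}\right)}$$

inequalities (Theorem 1). When $1/\epsilon=n^{o(1)}$, this is $2m+n^{1+o(1)}$. Every such $Q$ needs at least $m$ inequalities. In this range of $\epsilon$ the bound is therefore optimal up to a factor $n^{o(1)}$ for every connected graph. It is optimal up to a factor $2+o(1)$ when $m\ge n^{1+\gamma}$ for a fixed $\gamma>0$. In particular, the answer for $K_n$ is $\Theta(n^2)$. These results concern the size of linear programs, and we do not claim a faster algorithm.

The construction has three steps.

1. Only small vertex sets need a flow certificate. After a small fraction of the edges is deleted, the certifying flows can use short paths.
2. A short path is recorded through the hash values of its vertices, which takes few variables per source. The recorded flows must still be compared with the true capacities. Done directly, this needs an inequality for every pair of a source and a vertex.
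3. These $n^2$ comparisons follow, up to a small error, from $n^{1+o(1)}$ inequalities arranged along a tree of hash tables. This is the main new step.

Flows from every vertex go back to Wong [17]. Kaibel, Pashkovich and Theis [12] used hash functions to obtain small formulations for matchings and cycles with few edges. Each table in our tree is an instance of the one-probe membership scheme of Buhrman, Miltersen, Radhakrishnan and Venkatesh [2].

## 2 Preliminaries and Notation

Logarithms written $\log$ are binary, $[L]=\{1,\dots,L\}$, and $\mathbf E_i$ denotes the uniform average over an index $i$. Throughout, $1/n\le\epsilon\le1$ and

$$\theta=2\epsilon^{-1}\log n .$$

We write $\Psi$ for a factor of the form $2^{O(\sqrt{\log n\log\theta})}$.

A *formulation* of a polytope $Q$ is a system of linear equations and inequalities whose solution set projects onto $Q$. Its *size* is the number of inequalities, which is at least the dimension of $Q$ (see [1]). We call $Q$ a *$(1+\epsilon)$-approximation* of $P$ if $P\subseteq Q\subseteq(1+\epsilon)P$.

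For integers $\kappa\ge1$ and $1\le\ell<2\kappa$, the *count polymatroid* of $G$ is

$$P_{\kappa,\ell}=\{x\in\mathbf R^E_+\mid x(\mathcal E(U))\le\kappa|U|-\ell\ \text{ whenever }|U|\ge2\}.$$

We have $P_{1,1}=GP(1)$, while $P_{2,3}$ belongs to generic rigidity in the plane. We regard $\kappa$ and $\ell$ as constants. The reader may take $\kappa=\ell=1$ on a first reading.

In a digraph $H(V,A)$, let $\mathrm{Out}(v)$ be the set of arcs leaving $v$, and let $A(U)$ be the set of arcs inside $U$. We use four classical facts.

- The vertices of $P_{\kappa,\ell}$ are integral [6].
- A multigraph with at most $\kappa|U|$ edges inside every vertex set $U$ has an orientation with all out-degrees at most $\kappa$ [10].
- The branching polytope of a loopless digraph, with arcs directed towards the roots, is given by $y\ge0$, $y(\mathrm{Out}(v))\le1$ for all $v$, and $y(A(U))\le|U|-1$ for all $U\neq\emptyset$ [5].
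- For a finite nonempty set $X$ and an integer $p\ge1$, there is an explicit family of at most $4|X|^2$ maps $X\to[p]$ in which any two distinct elements collide under at most a fraction $1/p$ of the maps [3]. Such a family is called *universal*.

For a list of maps $h_1,\dots,h_L:X\to Y$ and a set $P\subseteq X$, put

$$\Gamma(P)=\{(j,h_j(\xi))\mid j\in[L],\ \xi\in P\}.$$

Let $s\ge1$ be an integer and let $0<\eta<1$. The list is *$(s,\eta)$-expanding* if $|\Gamma(P)|\ge(1-\eta/2)L|P|$ whenever $|P|\le2s$. Taking $|P|=2$ shows that two distinct elements then collide under at most $\eta L$ of the maps.

The next two lemmas are known. Their short proofs are in the Appendix.

**Lemma 1** *Let $0<\beta\le1$, $|Y|=\lceil22s/\eta\rceil$ and $L=\lceil(2/\eta)\log(2|X|/\beta)\rceil$. A list of $L$ independent uniformly random maps $X\to Y$ is $(s,\eta)$-expanding with probability at least $1-\beta$.*

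**Lemma 2** ([2]) *Let $h_1,\dots,h_L:X\to Y$ be $(s,\eta)$-expanding, and let $P\subseteq X$ with $|P|\le s$. There is a table $B:[L]\times Y\to\{0,1\}$ such that $\mathbf E_jB(j,h_j(\xi))$ is at least $1-\eta$ for all $\xi\in P$, and at most $\eta$ for all $\xi\notin P$.*

## 3 A Small Linear Program for Graphic Polymatroids

It is convenient to work with a loopless digraph $H(V,A)$ and a nonempty family $\mathcal S$ of *sources*. Each source is a set of one or two vertices. An integer vector $y\ge0$ on $A$ is *admissible* if

- $y(\mathrm{Out}(v))\le\kappa$ for every vertex $v$, and
- $y(A(U))\le\kappa|U|-\ell$ for every $U\subseteq V$ that contains a source.

For $GP(1)$, the digraph will have both orientations of every edge of $G$, and the sources will be the single vertices. The admissible vectors are then the rooted forests.

Put $N=\max\{n,|\mathcal S|\}$ and choose an integer $D$ with $1\le D\le\lceil\log n\rceil$. Set

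$$k=\lceil2/\epsilon\rceil+1,\qquad \tau=\lceil k\ln(3\ell k)\rceil,\qquad M=\ell(\tau+1),\qquad p=3kM^2,$$

$$\delta=\frac1{3k\kappa M(p+1)},\qquad \eta=\frac{\delta}{2DM^2},\qquad b=\lceil N^{1/D}\rceil .$$

Here $\tau$ will bound the length of a path. The number $M$ will bound both the total length of the paths of one source and the size of the sets that need a certificate. All of $k,\tau,M,p,1/\delta,1/\eta$ are at most $\theta^{O(1)}$.

**The hash maps.** Let $X_0=V$. For $t=1,\dots,D$, fix an $(Mb^{D-t},\eta)$-expanding list

$$h_{t,1},\dots,h_{t,L_t}:X_{t-1}\to X_t .$$

Let $I_t=[L_1]\times\dots\times[L_t]$, where $I_0$ consists of the empty sequence. For $i=(i_1,\dots,i_t)\in I_t$, put

$$h_i=h_{t,i_t}\circ\dots\circ h_{1,i_1}:V\to X_t .$$

For the empty sequence, $h_i$ is the identity. Write $I=I_D$.

**The tree of tables.** Fix a rooted tree in which every node has at most $b$ children and whose leaves, all at depth $D$, are the sources.

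The first system relates a vector $u\in\mathbf R^V$ to numbers $\varphi_S(i,c)$, where $S\in\mathcal S$, $i\in I$ and $c\in X_D$. It has nonnegative auxiliary variables $\Delta_S(i,c)$ with the same indices. For each node $\alpha$ at depth $t\ge1$, it also has nonnegative variables $W_\alpha(i,\xi)$, where $i\in I_t$ and $\xi\in X_t$. At the root, $W(i,v)$ stands for $u(v)$.

**System 1** *For every node $\alpha$ at depth $t\ge1$ with parent $\alpha'$, every $i\in I_{t-1}$ and every $\xi\in X_{t-1}$,*

$$\mathbf E_{j\in[L_t]}\,W_\alpha\big((i,j),h_{t,j}(\xi)\big)\le W_{\alpha'}(i,\xi)+\eta. \tag{1}$$

*For every source $S$,*

$$\varphi_S(i,c)\le W_S(i,c)+\Delta_S(i,c)\qquad(i\in I,\ c\in X_D), \tag{2}$$

$$\mathbf E_{i\in I}\sum_{c\in X_D}\Delta_S(i,c)\le\delta/2. \tag{3}$$

Going down the tree, the label sets $X_t$ can shrink as fast as the number of nodes grows. The system still implies a comparison for every pair of a source and a vertex.

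**Lemma 3**

(a) *Every solution of System 1 satisfies $\mathbf E_{i\in I}\,\varphi_S(i,h_i(v))\le u(v)+\delta$ for all $S\in\mathcal S$ and $v\in V$.*

(b) *Let $u\in\{0,1\}^V$. For each source $S$, let $P_S$ be a set of at most $M$ vertices on which $u=1$. Then $u$ and the numbers $\varphi_S(i,c)=|\{v\in P_S\mid h_i(v)=c\}|$ extend to a solution of System 1.*

**The hashed flows.** Add a sink $\bot\notin V$. The unused out-degree $\kappa-y(\mathrm{Out}(v))$ of a vertex $v$ is regarded as capacity from $v$ to $\bot$.

Tails of arcs will be recorded by the maps $h_i$, and heads by coarser maps. Let $\Pi$ be a universal family of maps $X_D\to[p]$, and put $\mathcal G=I\times\Pi$. For $g=(i',\pi)\in\mathcal G$, define

$$g(v)=\pi(h_{i'}(v))\quad(v\in V),\qquad g(\bot)=0 .$$

For $d\in[p]$, let $u^{g,d}(v)$ be the sum of $y$ over the arcs from $v$ to vertices $v'$ with $g(v')=d$. Let $u^{g,0}(v)=\kappa-y(\mathrm{Out}(v))$. These are affine functions of $y$, and their sum over $d=0,\dots,p$ is $\kappa$.

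The second system has nonnegative variables $y\in\mathbf R^A$. For each source $S$ it also has the following nonnegative variables:

- $\mu_S(v)$ for $v\in S$, the flow that starts at $v$;
- $z_S(i,c)$ for $i\in I$ and $c\in X_D$, the flow on arcs with head in $h_i^{-1}(c)$;
- $F_S(i,c,g,d)$ for $i\in I$, $c\in X_D$, $g\in\mathcal G$ and $0\le d\le p$, the flow from $h_i^{-1}(c)$ to $g^{-1}(d)$.

**System 2** *For all values of the free indices, with $g=(i',\pi)$,*

$$y(\mathrm{Out}(v))\le\kappa, \tag{4}$$

$$\sum_{v\in S}\mu_S(v)\ge\ell-\frac1{3k}, \tag{5}$$

$$\sum_{d=0}^pF_S(i,c,g,d)=z_S(i,c)+\sum_{v\in S:\ h_i(v)=c}\mu_S(v), \tag{6}$$

$$\sum_{c\in X_D}F_S(i,c,g,d)=\sum_{c:\ \pi(c)=d}z_S(i',c)\qquad(d\in[p]), \tag{7}$$

$$\sum_{c\in X_D}z_S(i,c)\le M. \tag{8}$$

*In addition, for every $g\in\mathcal G$ and $0\le d\le p$, a separate copy of System 1 is imposed on*

$$u=u^{g,d}/\kappa,\qquad \varphi_S(i,c)=F_S(i,c,g,d)/\kappa. \tag{9}$$

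Let $R$ be the set of vectors $y$ that extend to solutions of System 2.

**Proposition 1**

(a) *If $y$ is admissible, then $(1-1/k)y\in R$.*

(b) *If $y\in R$, and $U$ contains a source and has at most $M$ vertices, then $y(A(U))\le\kappa|U|-\ell+1/k$.*

We can now state the main results. They are proved in Sections 3.1 to 3.3.

**Theorem 1** *Let $G$ be a loopless graph with $n\ge2$ vertices and $m$ edges, and let $1/n\le\epsilon\le1$. For every integer $D$ with $1\le D\le\lceil\log n\rceil$, the polytope $GP(1)$ has a $(1+\epsilon)$-approximation with a formulation of size at most*

$$2m+n^{1+1/D}\,\theta^{O(D)}.$$

*In particular, there is one of size at most $2m+n\Psi$.*

**Theorem 2** *Under the same assumptions, and for fixed $\kappa$ and $\ell$, the polytope $P_{\kappa,\ell}$ has a $(1+\epsilon)$-approximation with a formulation of size at most $2m+n\Psi$ if $1\le\ell\le\kappa$, and at most $(m+n)\Psi$ if $\kappa<\ell<2\kappa$. For the branching polytope of a loopless digraph with $n$ vertices and $m$ arcs, size $m+n\Psi$ suffices.*

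### 3.1 Correctness of the Tree of Tables

**Proof of Lemma 3:** (a) Fix $S$ and $v$. Let $\alpha_0,\dots,\alpha_D=S$ be the path from the root to $S$, and put

$$a_t=\mathbf E_{i\in I_t}W_{\alpha_t}(i,h_i(v)).$$

Then $a_0=u(v)$. Taking $\xi=h_i(v)$ in (1) and averaging over $i\in I_{t-1}$ gives $a_t\le a_{t-1}+\eta$. Hence $a_D\le u(v)+D\eta\le u(v)+\delta/2$. By (2), (3) and $\Delta_S\ge0$, we have $\mathbf E_i\varphi_S(i,h_i(v))\le a_D+\delta/2$.

(b) We define tables $W_\alpha$ with values in $\{0,1\}$, from the root downwards. For a node $\alpha$ at depth $t\ge1$, let $P_\alpha$ be the union of the sets $P_S$ over the leaves below $\alpha$. Then $|P_\alpha|\le Mb^{D-t}$.

Suppose that the table of the parent $\alpha'$ is defined. For $i\in I_{t-1}$, put

$$P_{\alpha,i}=\{h_i(v)\mid v\in P_\alpha,\ W_{\alpha'}(i,h_i(v))=1\}\subseteq X_{t-1}.$$

Apply Lemma 2 to this set and the list of level $t$. With the resulting table $B$, set $W_\alpha((i,j),\zeta)=B(j,\zeta)$.

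If $\xi\in P_{\alpha,i}$, the right side of (1) exceeds one. Otherwise its left side is at most $\eta$. So (1) holds.

Now fix $v\in P_S$ and reveal a random $i\in I$ one coordinate at a time, following the path from the root to $S$. The entry of $v$ at the root is one. If the entry of $v$ is one at some node, Lemma 2 makes it one at the next node with probability at least $1-\eta$. Thus

$$\Pr[W_S(i,h_i(v))=0]\le D\eta .$$

Similarly, two distinct labels are merged at the next level with probability at most $\eta$. So $\Pr[h_i(v)=h_i(v')]\le D\eta$ for $v\ne v'$.

Put $\Delta_S=\max\{0,\varphi_S-W_S\}$, which gives (2). For fixed $i$, the sum $\sum_c\Delta_S(i,c)$ is at most the number of vertices of $P_S$ with entry zero, plus the number of colliding pairs in $P_S$. Its average is at most

$$\left(M+\binom M2\right)D\eta\le M^2D\eta=\delta/2 .$$

This is (3). **q.e.d.**

### 3.2 Correctness of the Linear Program

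**Proof of Proposition 1(a):** Form a multigraph on $V\cup\{\bot\}$. It has $y_a$ copies of each arc $a\in A$, and $\kappa-y(\mathrm{Out}(v))$ arcs from each $v\in V$ to $\bot$. Exactly $\kappa|U|-y(A(U))$ arcs leave a set $U\subseteq V$. By admissibility and Menger's theorem, every source has $\ell$ arc-disjoint paths to $\bot$. Fix these paths.

Redirect each copy of an arc of $A$ to $\bot$, independently with probability $1/k$. Let $y'$ count the copies that are not redirected. Its expectation is $(1-1/k)y$.

End each path at its first redirected arc, if it has one. *Keep* the path if it now has at most $\tau$ arcs. A path is discarded with probability at most

$$(1-1/k)^\tau\le\frac1{3\ell k}.$$

Fix one outcome. The kept paths of a source $S$ are arc-disjoint paths to $\bot$ in the multigraph of $y'$. Together they have at most $\ell\tau\le M$ arcs. Let $\mu_S(v)$ be the number of these paths that start at $v$. Among their arcs, let $z_S(i,c)$ count those with head in $h_i^{-1}(c)$, and let $F_S(i,c,g,d)$ count those from $h_i^{-1}(c)$ to $g^{-1}(d)$.

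With $y'$ in place of $y$, constraints (4) and (8) clearly hold. Equation (6) is flow conservation summed over $h_i^{-1}(c)$. Both sides of (7) count the arcs with head in $g^{-1}(d)$.

To check (9), fix $g$ and $d$. Let $\nu_S(v)$ count the arcs of the kept paths of $S$ that go from $v$ to $g^{-1}(d)$. Arc-disjointness gives

$$\nu_S(v)\le u^{g,d}(v)\le\kappa ,$$

and these numbers are integers. For each $j\in[\kappa]$, apply Lemma 3(b) to the indicator vector of $\{v\mid u^{g,d}(v)\ge j\}$ and the sets $P_S=\{v\mid\nu_S(v)\ge j\}$. The average of the $\kappa$ resulting solutions of System 1 is the one required in (9).

So every outcome satisfies all constraints except possibly (5). The expectation of these assignments does so too, by convexity. It also satisfies (5), because the expected number of kept paths of each source is at least $\ell-1/(3k)$. **q.e.d.**

**Proof of Proposition 1(b):** Take any solution of System 2 and a source $S\subseteq U$. For $i\in I$ and $g=(i',\pi)\in\mathcal G$, define

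$$Z(i,g)=\sum_{c\in h_i(U)}\ \sum_{d\in\{0,\dots,p\}\setminus g(U)}F_S(i,c,g,d).$$

This is the flow that leaves the hashed image of $U$. We bound its average from both sides.

*Lower bound.* Put $z_i=\sum_{c\in h_i(U)}z_S(i,c)$. Sum (6) over $c\in h_i(U)$, and use (5) and $S\subseteq U$. Then remove the terms with $d\in g(U)$, bounding their total by (7) and $F_S\ge0$. This gives

$$Z(i,g)\ge\ell-\frac1{3k}+z_i-\sum_{c:\ \pi(c)\in\pi(h_{i'}(U))}z_S(i',c).$$

A label $c\notin h_{i'}(U)$ occurs in the last sum for at most a fraction $M/p$ of the maps $\pi$. By (8), the average of that sum over $\pi$ is at most $z_{i'}+M^2/p$. The terms $z_i$ and $z_{i'}$ cancel on averaging over $i$ and $i'$. Since $M^2/p=1/(3k)$,

$$\mathbf E_{i,g}Z(i,g)\ge\ell-\frac2{3k}. \tag{10}$$

*Upper bound.* Fix $g$. By nonnegativity, (9) and Lemma 3(a),

$$\mathbf E_iZ(i,g)\le\sum_{v\in U}\sum_{d\notin g(U)}\mathbf E_iF_S(i,h_i(v),g,d)\le\sum_{v\in U}\sum_{d\notin g(U)}\big(u^{g,d}(v)+\kappa\delta\big).$$

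The sum of $u^{g,d}(v)$ over all $v\in U$ and all $d$ is $\kappa|U|$. The terms with $d\in g(U)$ account for at least $y(A(U))$ of it. Therefore

$$\mathbf E_iZ(i,g)\le\kappa|U|-y(A(U))+M(p+1)\kappa\delta=\kappa|U|-y(A(U))+\frac1{3k}. \tag{11}$$

Comparing (10) and (11) proves the claim. **q.e.d.**

We now pass to $P_{\kappa,\ell}$, assuming $m\ge1$. Let $H$ have two opposite arcs $e',e''$ for each edge $e$ of $G$. If $\ell\le\kappa$, the sources are the single vertices. If $\ell>\kappa$, they are the pairs of adjacent vertices. Put

$$Q=\frac{k}{k-1}\,\big\{x\in\mathbf R^E\ \big|\ \text{there is }y\in R\text{ with }x_e=y_{e'}+y_{e''}\text{ for all }e\big\}.$$

**Lemma 4** $P_{\kappa,\ell}\subseteq Q\subseteq(1+\epsilon)P_{\kappa,\ell}$.

**Proof:** A vertex $x$ of $P_{\kappa,\ell}$ is integral. The multigraph with $x_e$ copies of each edge $e$ has an orientation with out-degrees at most $\kappa$. This orientation is admissible, so $x\in Q$ by Proposition 1(a). The first inclusion follows by convexity.

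Conversely, let $y\in R$ and $|U|\ge2$, so that $\kappa|U|-\ell\ge1$. We claim that

$$y(A(U))\le(1+1/k)(\kappa|U|-\ell). \tag{12}$$

If $U$ contains no source, then $A(U)$ is empty. If it contains a source and $|U|\le M$, the claim follows from Proposition 1(b).

Finally, let $|U|>M$. Since $\tau\ge k$, we have $M\ge\ell(k+1)$, and hence $\kappa|U|-\ell\ge\ell k$. Constraint (4) gives $y(A(U))\le\kappa|U|$, which implies (12).

The second inclusion now follows from $(k+1)/(k-1)\le1+\epsilon$. **q.e.d.**

For the branching polytope of a digraph $H$, take $\kappa=\ell=1$, single vertices as sources, and $Q=\frac k{k-1}R$. Every branching is admissible, and (12) holds by the same argument. Together with (4), this shows that $Q$ is a $(1+\epsilon)$-approximation.

### 3.3 Bound on the Number of Inequalities

**Proof of Theorems 1 and 2:** Choose the lists by Lemma 1 with $\beta=1/(nD)$. Then

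$$|X_t|\le\theta^{O(1)}b^{D-t}\qquad(0\le t\le D),$$

where the case $t=0$ holds because $n\le b^D$. Since $N\le n^2$ and $b^D\le2^DN$, we have $\log|X_t|=O(\log n)$. Hence $L_t\le\theta^{O(1)}$ and $|I|\le\theta^{O(D)}$.

There are at most $b^t$ nodes at depth $t$. So the number of variables and constraints in one copy of System 1 is

$$O\Big(\sum_{t=1}^Db^t\,|I_t|\,\big(|X_{t-1}|+|X_t|\big)\Big)\le\theta^{O(D)}b^{D+1}\le\theta^{O(D)}N^{1+1/D}.$$

Since $|X_D|\le\theta^{O(1)}$, the number of copies is $|I|\,|\Pi|\,(p+1)\le\theta^{O(D)}$. The variables $\mu,z,F$ and the constraints (4)–(8) number at most $N\theta^{O(D)}$. The only remaining inequalities are $y\ge0$. The total size is thus at most

$$|A|+N^{1+1/D}\theta^{O(D)}.$$

With single vertices as sources, $N=n$. This gives the first bound of Theorem 1. With adjacent pairs as sources, $N\le\min\{n^2,m+n\}$.

Now take $D=\lceil\sqrt{\log n/\log\theta}\,\rceil$. As $\log\theta=O(\log n)$, both $N^{1/D}$ and $\theta^{O(D)}$ are of the form $\Psi$. This gives all the other bounds. **q.e.d.**

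The formulation of size $2m+n\Psi$ is small in the other usual measures too. It has $O(m)+n\Psi$ variables and equations. It has $(m+n)\Psi$ nonzero coefficients, since each arc variable occurs in $O(b|\mathcal G|)$ constraints and each constraint contains at most $\Psi$ other variables.

Drawing the lists at random constructs this formulation in polynomial time, with success probability at least $1-1/n$. Expansion was used only in Lemma 3(b), so the inclusion $Q\subseteq GP(1+\epsilon)$ holds for every draw. Section 5.3 gives a deterministic construction with a slightly weaker bound.

### 3.4 Dense Graphs and Covering Augmentation

**Corollary 1** *There is an absolute constant $c_0>0$ with the following property. Fix $0<\gamma\le1$, and suppose that $G$ is loopless, $m\ge n^{1+\gamma}$ and $n^{-c_0\gamma^2}\le\epsilon\le1$. Then, as $n\to\infty$, the least size of a formulation of a $(1+\epsilon)$-approximation of $GP(1)$ lies between $m$ and $(2+o(1))m$.*

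**Proof:** Every such approximation has dimension $m$. For the upper bound, take $D=\lceil2/\gamma\rceil$ in Theorem 1. If $c_0$ is small enough, the second term of the bound is at most $n^{1+3\gamma/4+o(1)}=o(m)$. **q.e.d.**

**Corollary 2** *Let $Q$ be the polytope of Theorem 1. Let $w\ge0$ have fractional arboricity $\sigma>0$, and let $c$ be any cost vector. The linear program*

$$\min\{\,c\cdot(x-w)\mid x\in\sigma Q,\ x\ge w,\ x(E)=\sigma\,r(E)\,\}$$

*has size at most $3m+n\Psi$. Its value is at most the cost of an optimal covering augmentation. Each feasible $x$ adds the same total weight as a covering augmentation and has fractional arboricity at most $(1+\epsilon)\sigma$.*

**Proof:** Every base $x\ge w$ of $GP(\sigma)$ is feasible, and every feasible vector lies in $GP((1+\epsilon)\sigma)$. **q.e.d.**

Further linear constraints on $x$, such as budgets or degree bounds, may be imposed on both problems, and the comparison remains valid. The guarantee concerns fractional arboricity only. We do not claim that a feasible $x$ has strength close to $\sigma$.

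We have not optimized the power of $1/\epsilon$ in Theorem 1. For dense graphs and very small $\epsilon$, a different use of hashing does better. The proof is in Section 5.4.

**Theorem 3** *For a loopless graph and $1/n\le\epsilon\le1$, the polytope $GP(1)$ has a $(1+\epsilon)$-approximation with a formulation of size $2m+O(n^2\epsilon^{-2}\log n\log(2/\epsilon))$.*

For $K_n$ this is $o(n^3)$ whenever $\epsilon\sqrt n/\log n\to\infty$.

## 4 Conclusions

The factor $n$ in the flow description of the graphic polymatroid disappears, up to $n^{o(1)}$, as soon as any fixed relative error is allowed. Two questions remain open. We do not know whether $\Psi$ can be replaced by a polynomial in $\log n$ and $1/\epsilon$. We have also not determined the optimal size for $K_n$ when $\epsilon$ lies below the range of Corollary 1.

## 5 Appendix

### 5.1 Existence of Expanding Lists

**Proof of Lemma 1:** Fix $P$ with $1\le|P|=a\le2s$. Reveal the $aL$ values $h_j(\xi)$, $\xi\in P$, one at a time. Call a value a *repeat* if the same map has already taken it. Given the past, a repeat has probability at most $2s/|Y|\le\eta/11$.

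If $P$ fails to expand, there are at least $t=\lceil\eta aL/2\rceil$ repeats. This has probability at most

$$\binom{aL}{t}\Big(\frac\eta{11}\Big)^t\le\Big(\frac{2e}{11}\Big)^t\le2^{-t}\le\Big(\frac{\beta}{2|X|}\Big)^a .$$

Summing over all $P$ gives at most $\sum_{a\ge1}(\beta/2)^a\le\beta$. **q.e.d.**

### 5.2 One-Probe Membership Tables

**Proof of Lemma 2:** We prove a more general statement by induction on $|P|$. For disjoint $P,Z\subseteq X$ with $|P|\le s$, there is a table whose average over $\Gamma(\{\xi\})$ is at least $1-\eta$ for $\xi\in P$ and at most $\eta$ for $\xi\in Z$.

For $P=\emptyset$, use the zero table. Otherwise let

$$Z'=\{\zeta\in Z\mid\ |\Gamma(\{\zeta\})\cap\Gamma(P)|>\eta L\}.$$

If $Z'$ had a subset $Z''$ of size $|P|$, we would get $|\Gamma(P\cup Z'')|<(2-\eta)L|P|$, contrary to expansion. So $|Z'|<|P|$, and induction gives a table $B'$ for the ordered pair $(Z',P)$.

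Put $B=1-B'$ on $\Gamma(P)$, and $B=0$ elsewhere. The requirements on $P$ and on $Z'$ follow from those for $B'$. An element of $Z\setminus Z'$ has at most $\eta L$ of its entries in $\Gamma(P)$, so its average is also at most $\eta$. **q.e.d.**

### 5.3 A Deterministic Construction

Guruswami, Umans and Vadhan [9] construct explicit lossless expanders. In our notation, for every fixed $\rho>0$ they give $(s,\eta)$-expanding lists, computable in time polynomial in $|X|$, $s$ and $1/\eta$, with

$$L=O\big((\log|X|\cdot\log(2s)/\eta)^{1+1/\rho}\big),\qquad|Y|\le L^2(2s)^{1+\rho}.$$

Fix $0<\gamma\le1$, and use these lists with $D=\lceil2/\gamma\rceil$ and $\rho=1/D$. Then $L_t\le\theta^{O_\gamma(1)}$ and $|X_t|\le\theta^{O_\gamma(1)}b^{(D-t)(1+1/D)}$. Apart from powers of $\theta$, the count in Section 3.3 grows by at most one factor $b$.

Hence a $(1+\epsilon)$-approximation of $GP(1)$ with a formulation of size $2m+n^{1+\gamma}\theta^{O_\gamma(1)}$ can be written down in deterministic polynomial time.

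### 5.4 A Formulation for Very Small Errors

**Proof of Theorem 3:** The parameters in this proof are independent of those in Section 3. Let $k=\lceil9/\epsilon\rceil+1$, and let $H$ have both orientations of every edge of $G$. For each power of two $a$ with $2\le a<2k$, put

$$\gamma=\sqrt a/k\le1,\qquad q=\lceil6a/\gamma\rceil,\qquad L=\lceil4\gamma^{-1}\log n\rceil .$$

Note that $Lq=O(k^2\log n)$. For each vertex $s$, independently choose a list $\mathcal H_{s,a}$ of $L$ random maps $V\to[q]$. Extend every map by $h(\bot)=0$.

*Choice of the lists.* Let $2\le|U|\le k$, and let $a$ be the least power of two with $a\ge|U|$. Call $s\in U$ *good for $U$* if every $v\notin U$ satisfies $h(v)\in h(U)$ for at most $\gamma L$ maps of $\mathcal H_{s,a}$.

With $t=\lceil\gamma L\rceil$, a given $s$ fails to be good with probability at most

$$n\binom Lt(a/q)^t\le n2^{-t}\le n^{-3}.$$

These events are independent for different $s$. So the probability that some $U$ has no good vertex is at most $\sum_{j\ge2}n^jn^{-3j}<1$. Fix lists for which every such $U$ has a good vertex.

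*The system.* Require $y\ge0$ and $y(\mathrm{Out}(v))\le1$. Let $u^{h,c}(v)$ be the capacity from $v$ to $h^{-1}(c)$, where the capacity from $v$ to $\bot$ is $1-y(\mathrm{Out}(v))$.

For each pair $(s,a)$, introduce nonnegative variables $o(v)$, $F^+(v,h',c')$ and $F^-(h,c,v')$. The indices range over $v\in V$, $v'\in V\cup\{\bot\}$, $h,h'\in\mathcal H_{s,a}$, $c\in[q]$ and $0\le c'\le q$. Writing $\mathbf 1_{v=s}$ for the indicator of $v=s$, impose

$$\sum_{c'}F^+(v,h',c')=o(v),\qquad\sum_cF^-(h,c,v)=o(v)-\mathbf 1_{v=s},\qquad o(V)\le k,$$

$$\sum_{v\in h^{-1}(c)}F^+(v,h',c')=\sum_{v'\in h'^{-1}(c')}F^-(h,c,v'),\qquad F^+(v,h',c')\le u^{h',c'}(v). \tag{13}$$

There are $2m+O(n^2k^2\log n\log k)$ inequalities in all.

*Forests are feasible after scaling.* We use the shifting technique of [11]. Direct a forest towards a root in each component. For $0\le j<k$, delete the arcs whose tail has depth congruent to $j$ modulo $k$.

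In the resulting forest, the path from any $s$ to $\bot$ has at most $k$ arcs. Let $o$ be the indicator of the vertices of this path. Let $F^+$ count its arcs by tail and hashed head, and let $F^-$ count them by hashed tail and head. This satisfies the system. Averaging over $j$ shows that $1-1/k$ times the directed forest is feasible.

*Feasible vectors nearly satisfy the rank inequalities.* Let $2\le|U|\le k$. Use the variables of the pair $(s,a)$, where $s$ is good for $U$. Let $\phi(v)$ be the fraction of maps with $h(v)\in h(U)$. Then $\phi=1$ on $U$, and $\phi\le\gamma$ elsewhere. Put

$$f(v')=\mathbf E_h\sum_{c\in h(U)}F^-(h,c,v'),\qquad J=\sum_{v\in U}\mathbf E_{h'}\sum_{c'\in h'(U)}F^+(v,h',c').$$

The equations for $F^-$ give $f(U)\le o(U)-1$. Sum the equation in (13) over $c\in h(U)$ and all $c'$, and average over $h$. This gives

$$\sum_{v'}f(v')=\sum_v\phi(v)o(v)\le o(U)+\gamma k .$$

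Summing it instead over $c\in h(U)$ and $c'\in h'(U)$, and averaging over $h$ and $h'$, gives $J\le\sum_{v'}\phi(v')f(v')$. Hence

$$J\le(1-\gamma)f(U)+\gamma\sum_{v'}f(v')\le o(U)-1+\gamma+\gamma^2k .$$

By the inequalities in (13), we have $o(U)-J\le|U|-y(A(U))$. Also $\gamma+\gamma^2k\le2a/k\le8(|U|-1)/k$. Therefore

$$y(A(U))\le(1+8/k)(|U|-1).$$

For $|U|>k$, the same inequality follows from the out-degree constraints.

Finally, add the two arc variables of each edge and scale by $k/(k-1)$. The result is a $(1+\epsilon)$-approximation of $GP(1)$, because $(k+8)/(k-1)\le1+\epsilon$. **q.e.d.**
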